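\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of the Feasible Central Limit Theorem for Brownian Semistationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the feasible central limit theorem of Murray, Passeggeri, Veraart and Pakkanen for the realised power variation of a Brownian semistationary process. We cut the kernel off at a fixed lag, so that martingale orthogonality takes the place of their covariance calculation. The argument needs neither independence of the volatility and the driving noise nor exponential decay of the kernel, and it applies whenever the sample size $N_n$ and the mesh $\Delta_n$ satisfy $N_n\Delta_n^2\to\infty$. For completeness we also derive the infeasible limit theorem, which the original proof quotes, from the classical Breuer--Major theorem.
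\end{abstract}

\section{Introduction}
In this article we consider inference on the volatility $\sigma$ of a \textit{Brownian semistationary} ($\mathcal{BSS}$) process
$$Y_t=\int_{-\infty}^t g(t-s)\sigma_s\dd W_s,$$
a model which Barndorff-Nielsen and Schmiegel \cite{BS} developed for turbulent velocities. The kernel $g$ behaves like $x^\alpha$ at the origin, with $\alpha\in(-\frac12,0)$, so $Y$ is not a semi-martingale. The \textit{integrated power volatility} and the \textit{realised power variation} used to estimate it are
$$V(Y,p)(t):=m_p\int_0^t|\sigma_s|^p\dd s,\qquad V(Y,p;\Delta_n)(t):=\sum_{i=1}^{\lfloor t/\Delta_n\rfloor}|\Delta_i^nY|^p,$$
where $\Delta_i^nY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$ and $m_p=\E|\zeta|^p$ for $\zeta\sim N(0,1)$.

Once normalised by a scale factor $\tau_n$, the realised power variation satisfies a central limit theorem \cite{BCP,CHPP}. That result is called \textit{infeasible} because $\tau_n$ is computed from the unknown kernel. One can eliminate $\tau_n$ by taking ratios \cite{BPS,PV}, or estimate it through $\alpha$ at the price of a slower rate \cite{BPS}. Murray, Passeggeri, Veraart and Pakkanen \cite{MPVP} replace it by the root mean square of $N_n$ observed increments. Their main result, the \textit{feasible central limit theorem} \cite[Theorem 2.4]{MPVP}, says that the rate and the mixed Gaussian limit survive if $N_n$ grows quickly enough.

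Theirs is the only proof we know of, and most of it is devoted to bounding the covariance of two squared increments. It conditions on $\sigma$, which is assumed independent of $W$, and applies Isserlis's theorem. It then estimates a squared cross-covariance and four double integrals, playing the exponential decay of $g$ against that of the autocovariance of $\sigma^2$, and sums a double geometric series.

We avoid this calculation. Because $\alpha<0$, noise which is more than one unit of time old contributes only $o(\Delta_n^{1/2})$ to a normalised increment, and the triangle inequality lets us discard it however large $N_n$ is. The square of what remains is an average of $\sigma^2$ plus a martingale increment over a unit interval. Martingale increments over disjoint intervals are orthogonal, so we only have to count the pairs that overlap.

The ingredients are familiar. The normalised squared increment kernel is treated as a probability density in \cite{BS,BCP}, its tail is controlled through $g'$ in \cite{BCP}, and the negligibility of smooth perturbations for $\alpha<0$ appears in \cite[Lemma 3.5]{CHPP}. Truncation is a standard device for moving averages and ambit fields, see for example \cite{BLP,CSS}. So is the splitting of realised variance into integrated variance and uncorrelated errors in the semi-martingale setting \cite{BNS}. Our contribution is to combine them into a bound on the estimated scale factor. The final appeal to Slutsky's theorem is the same as in \cite{MPVP}.

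Section 2 describes the model, states the results and checks that they contain the theorem of \cite{MPVP}. Section 3 concludes, and the proofs are collected in section 4. Sections 4.1 and 4.2 replace the whole argument of \cite{MPVP}. Section 4.3 is an addition: it proves the infeasible theorem, which \cite{MPVP} takes from the literature.

\section{Model and theoretical results}
\subsection{Brownian semistationary processes}
We work on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in\mathbb R},\mathbb P)$ with the usual conditions. It carries a two-sided Brownian motion $W$ whose increments $W_t-W_s$, $s<t$, are $\mathcal F_t$-measurable and independent of $\mathcal F_s$. The volatility $\sigma>0$ is adapted, c\`adl\`ag and stationary, with $\mu:=\E[\sigma_0^2]<\infty$. It may depend on $W$. The kernel $g\in L^2(\mathbb R)$ is non-negative and vanishes on $(-\infty,0]$.

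The \textit{Gaussian core}, its variogram and the scale factor are
$$X_t:=\int_{-\infty}^tg(t-s)\dd W_s,\qquad R(t):=\E[(X_t-X_0)^2],\qquad \tau_n:=\sqrt{R(\Delta_n)},$$
where $\Delta_n\to0$ and, without loss of generality, $\Delta_n\le\frac12$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$ and $\xrightarrow{st}$ for stable convergence in law.

\subsection{Kernel functions and volatility}
Fix $\alpha\in(-\frac12,0)$ and $p>0$. The kernel conditions of \cite{MPVP} fall into two groups, in which each $L$ is slowly varying at zero.
\begin{itemize}
\item[(K1)] $g(x)=x^\alpha L_g(x)$ and $R(x)=x^{2\alpha+1}L_R(x)$. Also $g\in C^1(0,\infty)$ with $g'(x)=x^{\alpha-1}L_{g'}(x)$, and
$$\Phi(x):=\int_x^\infty g'(u)^2\dd u<\infty\qquad\text{for all }x>0.$$
\item[(K2)] $g'$ is non-decreasing near infinity, and $\int_1^\infty g'(s)^2\sigma_{t-s}^2\dd s<\infty$ a.s.\ for $t>0$. Also $R''(x)=x^{2\alpha-1}L_{R''}(x)$, with $\limsup_{x\downarrow0}\sup_{y\in[x,x^b]}|L_{R''}(y)/L_R(x)|<\infty$ for some $b\in(0,1)$.
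\end{itemize}
Our proofs use only (K1). There are two further conditions on the volatility.
\begin{itemize}
\item[(V1)] $\sigma$ is H\"older continuous of an order $\gamma\in(0,1)$ with $\gamma(p\wedge1)>\frac12$.
\item[(V2)] $\E[\sigma_0^4]<\infty$, and $\Cov(\sigma_s^2,\sigma_r^2)\le\varphi(|s-r|)$ for some non-increasing integrable $\varphi:[0,\infty)\to[0,\infty)$.
\end{itemize}
In \cite{CHPP}, (V1) means that $\E|\sigma_s-\sigma_r|^q\le C_q|s-r|^{\gamma q}$ for all $q>0$. We allow either this or local H\"older continuity of the paths. By Kolmogorov's criterion the former implies the latter with a slightly smaller $\gamma$.

\subsection{Infeasible central limit theorem}
Let $B$ be a Brownian motion independent of $\mathcal F$, on an extension of the probability space. For a fractional Brownian motion $B^H$ with $H=\alpha+\frac12$, put
$$\Lambda_p^2:=\lim_{n\to\infty}\Delta_n^{-1}\Var\left(\Delta_n^{1-pH}V(B^H,p;\Delta_n)(1)\right).$$

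\begin{theorem}\label{thm:infeasible}
Under (K1) and (V1), for every $t\ge0$,
$$\Delta_n^{-1/2}\left(\Delta_n\tau_n^{-p}V(Y,p;\Delta_n)(t)-V(Y,p)(t)\right)\xrightarrow{st}\Lambda_p\int_0^t|\sigma_s|^p\dd B_s.$$
\end{theorem}

With (K2) added and (V1) in its moment form, this is part of \cite[Theorem 3.2]{CHPP}, which is quoted without proof in \cite{MPVP}. A reader content to do the same can omit section 4.3. One reason to include it is that \cite{CHPP} refers for the proof to \cite[Theorem 4]{BCP}, whose conditions are verified there, when $p<1$, only for $\alpha<(p-1)/(2p)$. Section 4.3 covers all $\alpha\in(-\frac12,0)$ by using the positivity of $\sigma$.

\subsection{Estimation of the scale factor}
By the It\^o isometry, $\E[(\Delta_1^nY)^2]=\mu\tau_n^2$. The estimator of $\sqrt\mu\,\tau_n$ proposed in \cite{MPVP} is
$$\tau_n^{Y,N}:=\Big(\frac1N\sum_{i=1}^N(\Delta_i^nY)^2\Big)^{1/2}.$$
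In the following bound, $\ell$ is the lag at which the kernel is cut off.

\begin{proposition}\label{prop:scale}
Under (K1) and (V2) there is a constant $C$ such that, for all $n,N\in\mathbb N$ and $\ell\ge1$,
$$\left\|\frac{\tau_n^{Y,N}}{\tau_n}-\sqrt\mu\right\|_2\le C\left(\frac{\Delta_n}{\tau_n}\sqrt{\Phi(\ell-\Delta_n)}+\sqrt{\frac{\ell}{N\Delta_n}}\right).$$
\end{proposition}

The limit theorem needs only $\ell=1$. Letting $N\to\infty$ and then $\ell\to\infty$ also recovers the consistency for fixed $n$ asserted in \cite[Proposition 2.3]{MPVP}.

\subsection{Feasible central limit theorem}

\begin{theorem}\label{thm:feasible}
Assume (K1), (V1) and (V2), and let $N_n\Delta_n^2\to\infty$. Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\Delta_n^{-1/2}\left(\Delta_n(\tau_n^{Y,N_n})^{-p}V(Y,p;\Delta_n)(t)-\mu^{-p/2}V(Y,p)(t)\right)\xrightarrow{st}\Lambda_p\,\mu^{-p/2}\int_0^t|\sigma_s|^p\dd B_s.
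\end{equation}
\end{theorem}

Theorem 2.4 of \cite{MPVP} asserts \eqref{eq:main} under (K1), (K2) and (V1) when $N_n\ge E_n^2n^{1+2\delta}$ for some $\delta>0$, where\footnote{The definition of $D_n$ printed in \cite[Proposition 2.3]{MPVP} has a stray factor $i-j$. We use the value that occurs in the bound $C_ne^{-D_n(i-j)}$ of its proof.}
$$E_n=\frac{3\sqrt{C_n}}{\tilde A_n(1-e^{-D_n})},\qquad D_n=(2\wedge A_4)\Delta_n.$$
The constants come from the hypotheses of their Proposition 2.3, which are therefore in force. Of these we need only the following, where the $A_j$ are positive and $c>1$:
$$\E[\sigma_0^4]<A_1,\qquad\Cov(\sigma_s^2,\sigma_r^2)\le A_3c^{-A_4|s-r|},\qquad0<\tilde A_n\le\mu\tau_n^2,\qquad C_n\ge4A_1A_7.$$

\begin{corollary}
Theorem 2.4 of \cite{MPVP} is a special case of Theorem \ref{thm:feasible}.
\end{corollary}

\begin{proof}
Condition (V2) holds with $\varphi(x)=A_3c^{-A_4x}$. Since $1-e^{-D_n}\le2\Delta_n$, we have $E_n\ge3\sqrt{A_1A_7}/(\mu\tau_n^2\Delta_n)$. As $\tau_n\le2\|g\|_{L^2}$, the product $E_n\Delta_n$ is bounded away from zero, and so $N_n\Delta_n^2\ge(E_n\Delta_n)^2n^{1+2\delta}\to\infty$.
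\end{proof}

\section{Conclusion}
We have passed from the infeasible to the feasible limit theorem by one truncation and the orthogonality of martingale increments. The shorter argument also proves more. It allows the volatility to depend on the driving noise, and it asks for no exponential decay of either the kernel or the volatility autocovariance. It also needs fewer observations. For the gamma kernel $g(x)=x^\alpha e^{-\lambda x}$ and $\Delta_n=1/n$, the threshold in \cite{MPVP} is at least of order $n^{5+4\alpha+2\delta}$, whereas $N_n/n^2\to\infty$ is enough.

\section{Proofs}
We abbreviate $\Delta=\Delta_n$. The constant $C$ may change from line to line, but does not depend on $n$, $N$, $\ell$ or any running index. Put
$$h(u):=\frac{g(u)-g(u-\Delta)}{\tau_n},\qquad Z_i:=\frac{\Delta_i^nY}{\tau_n}=\int_{-\infty}^{i\Delta}h(i\Delta-s)\sigma_s\dd W_s,$$
so that $\int_0^\infty h^2=1$. For $u>\Delta$, the Cauchy--Schwarz inequality gives $(g(u)-g(u-\Delta))^2\le\Delta\int_{u-\Delta}^u(g')^2$. Integrating in $u$,
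\begin{equation}\label{eq:tail}
\int_x^\infty h(u)^2\dd u\le\frac{\Delta^2}{\tau_n^2}\,\Phi(x-\Delta),\qquad x>\Delta.
\end{equation}

\subsection{Proof of Proposition \ref{prop:scale}}
\begin{proof}
Let $\varepsilon:=(\int_\ell^\infty h^2)^{1/2}\le1$, and define
$$U_i:=\int_{i\Delta-\ell}^{i\Delta}h(i\Delta-s)\sigma_s\dd W_s,\qquad S_i:=\int_0^\ell h(u)^2\sigma_{i\Delta-u}^2\dd u,\qquad Q:=\frac1N\sum_{i=1}^NU_i^2.$$
The triangle inequality in $\mathbb R^N$ and the It\^o isometry give
\begin{equation}\label{eq:cut}
\left\|\frac{\tau_n^{Y,N}}{\tau_n}-\sqrt Q\right\|_2^2\le\frac1N\sum_{i=1}^N\E[(Z_i-U_i)^2]=\mu\varepsilon^2.
\end{equation}
With $M_i:=U_i^2-S_i$ we have
\begin{equation}\label{eq:split}
Q-\mu=\frac1N\sum_{i=1}^NM_i+\int_0^\ell h(u)^2\Big[\frac1N\sum_{i=1}^N(\sigma_{i\Delta-u}^2-\mu)\Big]\dd u-\mu\varepsilon^2.
\end{equation}

By the Burkholder--Davis--Gundy and Jensen inequalities, $\E[M_i^2]\le\E[U_i^4]+\E[S_i^2]\le C\,\E[S_i^2]\le C\,\E[\sigma_0^4]$. Moreover, $M_i$ is $\mathcal F_{i\Delta}$-measurable, and $\E[M_i\,|\,\mathcal F_{i\Delta-\ell}]=0$ by the conditional It\^o isometry. Hence $\E[M_iM_j]=0$ when $|i-j|\Delta\ge\ell$. At most $3N\ell/\Delta$ pairs $(i,j)$ remain, so the first term in \eqref{eq:split} has second moment at most $C\ell/(N\Delta)$.

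By (V2), for every $u$ the square bracket in \eqref{eq:split} has second moment at most
$$\frac1N\sum_{k\in\mathbb Z}\varphi(|k|\Delta)\le\frac1N\Big(\varphi(0)+\frac2\Delta\int_0^\infty\varphi\Big)\le\frac C{N\Delta}.$$
The integral in \eqref{eq:split} obeys the same bound, by Minkowski's inequality and $\int_0^\ell h^2\le1$. Therefore
$$\|\sqrt Q-\sqrt\mu\|_2\le\mu^{-1/2}\|Q-\mu\|_2\le C\sqrt{\ell/(N\Delta)}+\sqrt\mu\,\varepsilon.$$
Combine this with \eqref{eq:cut}, and bound $\varepsilon$ by \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:feasible}}
\begin{proof}
Let $r_n:=\tau_n^{Y,N_n}/\tau_n$. Since $\alpha<0$, we have $\Delta/\tau_n^2=\Delta^{-2\alpha}/L_R(\Delta)\to0$. Proposition \ref{prop:scale} with $\ell=1$ thus gives
$$\Delta^{-1/2}\|r_n-\sqrt\mu\|_2\le C\left(\Delta^{1/2}/\tau_n+(N_n\Delta^2)^{-1/2}\right)\to0.$$
In particular $\mathbb P(r_n=0)\to0$. As $x\mapsto x^{-p}$ is differentiable at $\sqrt\mu$, we also have $\Delta^{-1/2}(r_n^{-p}-\mu^{-p/2})\to0$ in probability. The left side of \eqref{eq:main} equals
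$$r_n^{-p}\,\Delta^{-1/2}\left(\Delta\tau_n^{-p}V(Y,p;\Delta)(t)-V(Y,p)(t)\right)+\Delta^{-1/2}\left(r_n^{-p}-\mu^{-p/2}\right)V(Y,p)(t).$$
Theorem \ref{thm:infeasible} and Slutsky's theorem for stable convergence now give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:infeasible}}
The plan, which is to treat the Gaussian core and then freeze the volatility, comes from \cite{BCP}. Here a comparison with fractional Gaussian noise replaces their limit theorem for triangular arrays. Step 3 is an instance of the principle for weighted sums in \cite{CNP}, proved by the dyadic refinement familiar from Young integration. We use the following classical results.
\begin{itemize}
\item \textit{Karamata's theorem and Potter's bounds} \cite[Section 1.5]{BGT}. Let $F$ be positive and continuous on $(0,x_0]$, and regularly varying at zero with index $\rho$. As $x\downarrow0$, the quantity $xF(x)/|\rho+1|$ is asymptotic to $\int_0^xF$ if $\rho>-1$, and to $\int_x^{x_0}F$ if $\rho<-1$. For each $\epsilon>0$ and all small enough $x,y$, we have $F(y)/F(x)\le2\max\{(y/x)^{\rho+\epsilon},(y/x)^{\rho-\epsilon}\}$.
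\item \textit{The Breuer--Major theorem} \cite{BM}. Let $(G_i)$ be a stationary standard Gaussian sequence with square-summable correlations, and let $\psi$ be even with $\E[\psi(G_0)]=0$ and $\E[\psi(G_0)^2]<\infty$. As $\Delta\to0$, the finite-dimensional laws of $s\mapsto\Delta^{1/2}\sum_{1\le i\le s/\Delta}\psi(G_i)$ converge to those of $\Lambda B$, where $\Lambda^2$ is the limiting variance at $s=1$.
\end{itemize}
We also need the inequality
\begin{equation}\label{eq:power}
\big||x+y|^p-|x|^p\big|\le C(1+|x|^{p-1})|y|,\qquad x\ne0,\ |y|\le1.
\end{equation}
For $p\ge1$ it follows from the mean value theorem, and for $p<1$ from $|z^p-1|\le|z-1|$ with $z=|x+y|/|x|$.

\begin{proof}
Fix $t>0$ and take $n$ large. Sums over $i$ run from $1$ to $\lfloor t/\Delta\rfloor$ unless indicated. We use the pathwise form of (V1), and note that it forces $\gamma>\frac12$ and $p>\frac12$. Choose $\beta$ with $\frac12<\beta<\gamma\wedge(\frac12-\alpha)$.

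We first localise. Let $T_\kappa$ be the infimum of the times $s\ge-2$ at which the $\gamma$-H\"older constant of $\sigma$ on $[-2,s]$ exceeds $\kappa$. For $s\ge-2$, replace $\sigma_s$ by $\kappa^{-1}\vee(\sigma_{s\wedge T_\kappa}\wedge\kappa)$. With probability tending to one as $\kappa\to\infty$, this changes neither $\sigma$ nor the observations of $Y$ up to time $t$. We may therefore assume that on $[-2,t]$ the volatility is $\gamma$-H\"older and bounded away from $0$ and $\infty$, all with non-random constants. Stationarity is lost, but we shall only need $\sup_s\E[\sigma_s^2]<\infty$.

\medskip\noindent\textit{Step 1: the kernel.}
Let $f_n(x):=\Delta^{1/2}h(\Delta x)$, and let $f$ be the positive multiple of $x_+^\alpha-(x-1)_+^\alpha$ with $\int f^2=1$, where $x_+^\alpha=0$ for $x\le0$. We claim that
\begin{equation}\label{eq:kernel}
\int_k^\infty(f_n^2+f^2)\le Ck^{-2\beta}\quad\text{for }1\le k\le\frac{t+2}\Delta,\qquad\text{and}\qquad f_n\to f\ \text{ in }L^2(\mathbb R).
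\end{equation}
By Karamata's theorem, $\tau_n^2\ge\int_0^\Delta g^2\asymp\Delta g(\Delta)^2\asymp\Delta^3g'(\Delta)^2\asymp\Delta^2\Phi(\Delta)$, and the non-increasing function $\Phi$ is regularly varying with index $2\alpha-1<-2\beta$. For $k\ge2$, \eqref{eq:tail} and Potter's bounds therefore give
$$\int_k^\infty f_n^2\le C\,\frac{\Phi((k-1)\Delta)}{\Phi(\Delta)}\le Ck^{-2\beta}.$$
The case $k<2$ is trivial and $f(x)=O(x^{\alpha-1})$ at infinity, so the first claim holds. Next, $f_n$ is a positive multiple of $(g(\Delta x)-g(\Delta(x-1)))/g(\Delta)$. By (K1), Potter's bounds and dominated convergence, this quotient tends to $x_+^\alpha-(x-1)_+^\alpha$ in $L^2(0,k)$ for every $k$. Since the $f_n$ have unit norm and uniformly small tails, $f_n\to f$. We also record that $f\in L^1(\mathbb R)$ and $\int f=0$, because $\alpha<0$ and $\int_0^kf$ is a fixed multiple of $\int_{k-1}^kx^\alpha\dd x$.

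\medskip\noindent\textit{Step 2: the Gaussian core.}
Put $\psi(x):=|x|^p-m_p$ and
$$\xi_i:=\frac{\Delta_i^nX}{\tau_n}=\Delta^{-1/2}\int f_n(i-s/\Delta)\dd W_s,\qquad G_i:=\Delta^{-1/2}\int f(i-s/\Delta)\dd W_s.$$
For each $n$, the sequence $(G_i)$ is standard fractional Gaussian noise with parameter $H$ \cite{MVN}. As $\psi$ is even and centred, its Hermite expansion gives $\E[\psi(\zeta)\psi(\zeta')]=\sum_{j\ge2}a_j^2r^j$, with $\sum_ja_j^2<\infty$, for jointly Gaussian standard variables $\zeta,\zeta'$ with correlation $r$.

By Cauchy--Schwarz and \eqref{eq:kernel}, the correlation of either of $\xi_i,G_i$ with either of $\xi_{i+k},G_{i+k}$ is at most $Ck^{-\beta}$ in modulus for $1\le k\le t/\Delta$. So the sequences $\psi(\xi_i)$ and $\psi(\xi_i)-\psi(G_i)$ have autocovariances bounded at these lags by $Ck^{-2\beta}$, which is summable. The variance of the second sequence tends to zero, since $\E[\xi_iG_i]=\int f_nf\to1$. By dominated convergence, uniformly over sets $I\subset\{1,\dots,\lfloor t/\Delta\rfloor\}$,
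\begin{equation}\label{eq:var}
\Big\|\sum_{i\in I}\psi(\xi_i)\Big\|_2^2\le C|I|,\qquad\Big\|\sum_{i\in I}\big(\psi(\xi_i)-\psi(G_i)\big)\Big\|_2^2\le o(1)\,|I|.
\end{equation}

By the Breuer--Major theorem, $\Psi^n_s:=\Delta^{1/2}\sum_{i\le s/\Delta}\psi(G_i)$, $s\le t$, converges to $\Lambda_pB$ in finite-dimensional law. To see that the convergence is stable, take a continuous $\eta$ with compact support and weight $\mathbb P$ by the density $\exp(\int\eta\dd W-\frac12\int\eta^2)$. By the Cameron--Martin theorem this amounts to shifting $G_i$ by
$$\Delta^{-1/2}\int f(i-s/\Delta)\eta(s)\dd s=\Delta^{1/2}\int f(x)\big(\eta(i\Delta-x\Delta)-\eta(i\Delta)\big)\dd x=o(\Delta^{1/2}),$$
uniformly in $i$, where we used $\int f=0$ and $f\in L^1(\mathbb R)$. By \eqref{eq:power}, the shift changes $\Psi^n_s$ by $o(1)$ in $L^1(\mathbb P)$, so the limit law is unaffected. These densities span a dense subspace of the integrable functionals of $W$, and $\Psi^n$ is a functional of $W$. Conditioning on $W$ therefore shows that the convergence is stable with respect to $\mathcal F$, with $B$ independent of $\mathcal F$. By \eqref{eq:var}, the same is true with $\xi_i$ in place of $G_i$.

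\medskip\noindent\textit{Step 3: the weights.}
Divide $(0,t]$ into $2^m$ equal intervals $(a,a']$, and let $w^m$ equal $\sigma_a^p$ on each of them. By Step 2, for fixed $m$,
$$\Gamma_n^m:=\Delta^{1/2}\sum_iw^m_{i\Delta}\,\psi(\xi_i)\xrightarrow{st}\Lambda_p\int_0^tw_s^m\dd B_s.$$
The function $w^{m+1}-w^m$ is bounded by $C2^{-m\gamma}$ and constant on each of $2^{m+1}$ intervals. Summing over the corresponding index sets $I$, and using \eqref{eq:var} and Cauchy--Schwarz,
$$\E|\Gamma_n^{m+1}-\Gamma_n^m|\le C2^{-m\gamma}\sum_I(\Delta|I|)^{1/2}\le C2^{-m(\gamma-1/2)}.$$
This is summable in $m$ uniformly in $n$, and $w^m\to\sigma^p$ uniformly. Hence we may let $m\to\infty$ to obtain
$$\Gamma_n:=\Delta^{1/2}\sum_i\sigma_{i\Delta}^p\,\psi(\xi_i)\xrightarrow{st}\Lambda_p\int_0^t\sigma_s^p\dd B_s.$$

\medskip\noindent\textit{Step 4: freezing the volatility.}
Let $e_i:=Z_i-\sigma_{i\Delta}\xi_i$, and choose the integer $J$ with $1<2^J\Delta\le2$. Split the integrals defining $Z_i$ and $\xi_i$ at the times $i\Delta-2^j\Delta$, $0\le j\le J$. The piece $[a,a']$ with $a=i\Delta-2^j\Delta$ contributes
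$$\int_a^{a'}h(i\Delta-s)(\sigma_s-\sigma_a)\dd W_s+(\sigma_a-\sigma_{i\Delta})\int_a^{a'}h(i\Delta-s)\dd W_s$$
to $e_i$. By \eqref{eq:kernel}, this has norm at most $C(2^j\Delta)^\gamma2^{-j\beta}$, and the contribution of the unbounded piece has norm at most $C2^{-J\beta}$. Since $\beta<\gamma$, summing over $j$ gives $\|e_i\|_2\le C\Delta^\beta$.

The statistic in Theorem \ref{thm:infeasible} equals
$$\Gamma_n+\Delta^{1/2}\sum_i\big(|Z_i|^p-|\sigma_{i\Delta}\xi_i|^p\big)+m_p\Delta^{-1/2}\Big(\Delta\sum_i\sigma_{i\Delta}^p-\int_0^t\sigma_s^p\dd s\Big).$$
The last term is $O(\Delta^{\gamma-1/2})$. As $\E\sum_ie_i^2\le C\Delta^{2\beta-1}\to0$, we have $\max_i|e_i|\le1$ with probability tending to one. On that event, \eqref{eq:power} bounds the modulus of the middle term by $C\Delta^{1/2}\sum_i(1+|\xi_i|^{p-1})|e_i|$. This has mean $O(\Delta^{\beta-1/2})$ by Cauchy--Schwarz, because $\E|\xi_i|^{2p-2}<\infty$ for $p>\frac12$. Both terms therefore vanish in probability, and Step 3 completes the proof.
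\end{proof}

\end{document}
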